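# Sharp Error-Bound Constants for Multi-period Value-at-Risk Constrained Portfolio Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we quantify the constants in the exact penalization of Value-at-Risk (VaR) constraints. We consider a fixed number $n\ge3$ of assets, $T$ periods, and $S$ equally likely scenarios per period. For every instance, we prove that the VaR thresholds at which the best global error-bound constant exceeds $K$ have Lebesgue measure $O(TS^{n-2}/K)$. This order is attained in a nondegenerate one-factor model with bounded asset-specific losses and a random market level in each period. There, for large $S$ and conditionally on feasibility, the constant exceeds $K$ with probability of order $\min\{1,TS^{n-2}/K\}$. We also obtain matching estimates for every Hölder exponent in $(1/(n-1),1]$. Finally, suppose that the constraints in this model are binding and that there is either one period or no transaction cost. Then the least exact penalty parameter exceeds $\rho$ with conditional probability of order $\min\{1,T/\rho\}$, uniformly in large $S$.

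## 1. Introduction

With finitely many scenarios, portfolio VaR is a piecewise-affine function that typically has many local minimizers [7]. A common way to handle a VaR constraint is to penalize its violation and apply difference-of-convex programming [13, 14]. This requires a penalty parameter for which the penalized and constrained problems have the same solutions.

For a multi-period model with transaction costs, Nguyen [10, Lemma 3.1] used Hoffman's bound [8] to obtain a constant $\kappa$ with
$$\operatorname{dist}(x,\Omega)\le\kappa R(x),$$
where $\Omega$ is the feasible set and $R$ is the total VaR violation. It follows that every $\rho>L_f\kappa$ is exact, where $L_f$ is a Lipschitz constant of the objective [10, Theorem 3.2]. Li, Jiang and Jiang [9] prove related exactness results for sampled chance constraints. For convex constraints with a Slater margin $\delta$, one may take $\kappa=\sqrt2/\delta$, whatever the number of scenarios or periods [12]. To our knowledge, the order of $\kappa$ for VaR has not been determined.

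The constant blows up when the threshold approaches a nonglobal local minimum value of VaR from below. The appropriate question is therefore how many thresholds have a large constant. For fixed $n\ge3$ and equally likely scenarios, we prove the following.

1. In every instance, the thresholds with $\kappa>K$ have measure $O(TS^{n-2}/K)$ (Theorem 3.1).
2. In the random one-factor model of Assumption 1, for large $S$ and given feasibility, $\kappa>K$ has probability of order $\min\{1,TS^{n-2}/K\}$ (Theorem 4.1). A Hölder error bound with exponent $q\in(1/(n-1),1]$ has a constant on the scale $T^qS^{q(n-1)-1}$, which still diverges with $S$.
3. Consequently, for large $S$ and $T\le e^{cS}$, the condition $\rho>L_f\kappa$ can demand a parameter of order $T^{3/2}S^{n-2}$ on a set of thresholds of measure bounded below, although $O(T)$ suffices there (Theorem 5.1).
4. In the random model with binding constraints, and with one period or no transaction costs, the least exact parameter has a tail of order $\min\{1,T/\rho\}$ (Theorem 5.2). This limits every sufficient condition for exactness, however it is derived.

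The upper bound rests on an estimate of the Hausdorff length of the family of VaR sublevel sets. Such lengths appear in the theory of the Kurdyka–Łojasiewicz inequality [1]. We borrow from D'Acunto and Kurdyka [6] the idea of measuring valleys by intersecting them with hyperplanes, and we replace their algebraic count by Clarkson's bound on local minima of arrangements [5]. Bolte, Hochart and Pauwels [2] bound the number of singular thresholds of polynomial constraints, whereas we measure the ill-conditioned ones. The $O(T)$ estimate in item 3 is a quantitative form of the classical almost-everywhere calmness of value functions [3, 4], based on Riesz's rising sun argument [11]. We include it only for comparison.

Section 2 fixes the notation. Sections 3 and 4 prove the upper and lower bounds for the error-bound constant. Section 5 treats the least exact penalty parameter, and Section 6 records what remains open.

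## 2. Preliminaries

In this section, we recall the model of [10] and state two counting lemmas.

Fix $n\ge3$ and $\alpha\in(0,1)$, and put $d=n-1$ and $k=\lfloor(1-\alpha)S\rfloor$. Let $X\subset\mathbb R^n$ be the unit simplex, which has dimension $d$ and diameter $\sqrt2$. We write $\mathbf e_i$ for coordinate vectors, $|\cdot|$ for Lebesgue measure on $\mathbb R$, and $\operatorname{vol}$ for $d$-dimensional volume. The letters $c$ and $C$ denote positive constants that may change from line to line.

Period $t$ has equally likely return vectors $\xi^t_1,\dots,\xi^t_S$ with mean $\mu^t$. The VaR $V_t(z)$ of $z\in X$ is the $(k+1)$-th largest of the losses $-\langle\xi_j^t,z\rangle$. For $x=(x^1,\dots,x^T)\in X^T$, let
$$
f(x)=\sum_{t=1}^T\Big(-\langle\mu^t,x^t\rangle+\lambda_1\sum_{i=1}^n\gamma_i|x_i^t-x_i^{t-1}|+\lambda_2\|x^t\|^2\Big),
$$
where $x^0\in X$ is given, $\lambda_1,\lambda_2>0$, and $\gamma_i\ge0$. The problem is to minimize $f$ over
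$$\Omega(\tau)=\{x\in X^T:V_t(x^t)\le\tau,\ t=1,\dots,T\}.$$
We call $\tau$ *feasible* if $\Omega(\tau)\ne\varnothing$, and we then denote the optimal value by $v(\tau)$. The penalized problem minimizes $f+\rho R$ over $X^T$, where $R(x)=\sum_t(V_t(x^t)-\tau)_+$.

For feasible $\tau$ and $0<q\le1$, let $\kappa_q(\tau)$ be the least $K\ge0$ such that
$$\operatorname{dist}(x,\Omega(\tau))\le K\sum_{t=1}^T(V_t(x^t)-\tau)_+^q\qquad\text{for all }x\in X^T.$$
Thus $\kappa=\kappa_1$ is the best constant in [10, Lemma 3.1]. If $\kappa_{q,t}$ denotes the same constant for period $t$ alone, then
$$\kappa_q(\tau)=\max_t\kappa_{q,t}(\tau).\tag{1}$$
Indeed, the distance to a product is at most the sum of the distances to its factors. The reverse inequality follows by taking all blocks but one feasible.

The *least exact penalty parameter* is
$$\rho^*(\tau)=\sup_{x\in X^T\setminus\Omega(\tau)}\frac{(v(\tau)-f(x))_+}{R(x)},$$
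with $\sup\varnothing=0$. For $\rho>\rho^*$, the two problems have the same global minimizers. For $\rho<\rho^*$, every global minimizer of the penalized problem is infeasible. In this notation, [10, Theorem 3.2] says that $\rho^*\le L_f\kappa$.

Consider finitely many inequalities
$$\ell_j(z)\le\sigma_jh,\qquad(z,h)\in\mathbb R^m\times\mathbb R,\tag{2}$$
where $\ell_j$ is affine with gradient $g_j$ and $\sigma_j\in\{0,1\}$. A point is an *$r$-pit* of (2) if:

- exactly $r$ inequalities are violated and exactly $m+1$ are tight;
- the vectors $(g_j,\sigma_j)$ of the tight inequalities are linearly independent, and $(0,1)$ is a combination of them with strictly positive coefficients.

**Lemma 2.1** (Clarkson [5]). *System (2) has at most $\binom{r+m}{m}$ $r$-pits.*

*Proof.* Clarkson's theorem states that the $r$-level of an arrangement of nonvertical hyperplanes in general position in $\mathbb R^{m+1}$ has at most $\binom{r+m}{m}$ local minima. This is the assertion for generic data with all $\sigma_j=1$. The conditions defining a pit persist under small perturbations. We may therefore replace each $\sigma_j=0$ by a small positive number, divide the inequality by it, and perturb to general position. ∎

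**Lemma 2.2.** *Let $z_1,\dots,z_N\in X$ and $r_1,\dots,r_N\in[0,\sqrt2]$ satisfy $\|z_i-z_j\|\ge r_i$ for $j<i$. Then the $l$-th largest $r_i$ is at most $Cl^{-1/d}$, where $C$ depends only on $d$.*

*Proof.* If this value is $r$, then $X$ contains $l$ points at mutual distances at least $r$. The balls of radius $r/2$ around them have disjoint interiors, so $lr^d\le C$. ∎

## 3. An Upper Bound for Every Instance

In this section, we first bound the total distance through which a one-period feasible set moves as the threshold increases. We then deduce the estimate for $\kappa_q$. Constants depend only on $n$ and $q$.

### 3.1. Length of the Family of Feasible Sets

We fix one period, omit its index, and write $\Omega(h)=\{z\in X:V(z)\le h\}$.

**Proposition 3.1.** *Let $\min V<s_1<t_1<\dots<s_N<t_N$ and $x_i\in\Omega(t_i)$. Then*
$$\sum_{i=1}^N\operatorname{dist}(x_i,\Omega(s_i))\le CS^{d-1}.$$

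*Proof.* Identify the affine hull of $X$ isometrically with $\mathbb R^d$. Form system (2) from the $S$ scenario losses, with $\sigma_j=1$, and the $n$ facet inequalities of $X$, with $\sigma_j=0$. Then $z\in\Omega(h)$ exactly when $(z,h)$ violates no facet inequality and at most $k$ scenario inequalities.

*Step 1: general position.* Perturbing the scenario losses by at most $\eta$ on $X$ gives sublevel sets $\Omega'$ with
$$\Omega(t_i)\subset\Omega'(t_i+\eta),\qquad\Omega'(s_i-\eta)\subset\Omega(s_i).$$
For small $\eta$, the enlarged intervals are disjoint and lie above the new minimum. It therefore suffices to treat generic data, and we assume that:

- any $d$ of the gradients $g_j$ are linearly independent;
- any $d+1$ of the vectors $(g_j,\sigma_j)$, not all from facets, are linearly independent;
- no point makes $d+2$ inequalities tight.

In particular, only finitely many points, called vertices, make $d+1$ inequalities tight.

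For $x\in X$ and $h\ge\min V$, let $D(h)=\operatorname{dist}(x,\Omega(h))$. We construct a measure $\nu$ on $\mathbb R$, independent of $x$, such that
$$\nu(\mathbb R)\le CS^{d-1},\qquad D(s)-D(t)\le\nu((s,t])\quad\text{for }\min V<s<t.\tag{3}$$
Applying (3) to each $x_i$ and summing proves the proposition. The function $D$ is nonincreasing, right-continuous and semialgebraic, so it is $C^1$ off a finite set. We estimate its jumps and its derivative separately.

*Step 2: jumps.* Let $z$ be a local minimizer of $V$ on $X$, and let $B$ be the set of inequalities tight at $(z,V(z))$. This point minimizes $h$ subject to $B$, since nearby solutions $(z',h)$ of $B$ satisfy $z'\in\Omega(h)$. Hence $(0,1)$ is a nonnegative combination of the vectors $(g_j,\sigma_j)$, $j\in B$. By general position, $B$ has $d+1$ elements and all coefficients are positive.

If fewer than $k$ scenarios were violated, the same argument would apply to $B$ with one scenario removed, which is impossible. Thus $(z,V(z))$ is a $k$-pit.

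By Lemma 2.1, there are $M\le CS^d$ local minimizers. List them as $z_1,\dots,z_M$ by nondecreasing value, and put
$$r_i=\min_{j<i}\|z_i-z_j\|,\qquad\nu_0=\sum_{i\ge2}r_i\,\delta_{V(z_i)},$$
where $\delta_h$ is the unit mass at $h$. Since $d\ge2$, Lemma 2.2 gives
$$\nu_0(\mathbb R)\le CM^{1-1/d}\le CS^{d-1}.$$

Suppose that $h>\min V$ and $D(h-)>D(h)$. A nearest point to $x$ in $\Omega(h)$ then lies outside the closure of $\{V<h\}$, so it is some $z_i$ of value $h$. Pass repeatedly to a nearest predecessor in the list until the value drops below $h$. This path has length at most $\nu_0(\{h\})$. Therefore
$$D(h-)-D(h)\le\nu_0(\{h\}).$$

*Step 3: the derivative.* For a set $B$ of at most $d$ inequalities containing a scenario, define
$$P_B=\Big\{\sum_{j\in B}\pi_jg_j:\ \pi_j\ge0,\ \sum_{j\in B}\pi_j\sigma_j=1\Big\},\qquad p_B=\operatorname{dist}(0,P_B).$$
General position gives $p_B>0$.

Let $h$ be a point of differentiability with $D(h)>0$ that is not the height of a vertex. Let $y$ be a nearest point to $x$ in $\Omega(h)$, and let $B_0$ be the tight set at $(y,h)$. It has at most $d$ elements. Optimality of $y$ gives a unique representation
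$$x-y=\sum_{j\in B_0}\omega_jg_j,\qquad\omega_j\ge0.$$
Let $B=\{j:\omega_j>0\}$. This set contains a scenario, since otherwise $x\in X$ would give $\|x-y\|^2\le0$. Exactly $k$ scenarios are violated at $(y,h)$. Otherwise $y$ would remain locally optimal after dropping a scenario of $B$, contrary to uniqueness of the representation.

Choose $\zeta$ with $\langle g_j,\zeta\rangle=-\sigma_j$ for $j\in B_0$. Then $y+s\zeta\in\Omega(h-s)$ for small $s>0$, and hence
$$-D'(h)\le\frac{\sum_{j\in B}\omega_j\sigma_j}{\|x-y\|}\le\frac1{p_B}.\tag{4}$$
There are of order $S^d$ possible sets $B$. To save a factor $S$, we distinguish two cases.

*Case 1: some $B'\subset B$ has at most $d-1$ elements, contains a scenario, and satisfies $p_{B'}\le\sqrt d\,p_B$.*

Let $\pi_j$ be the coefficients of the least-norm point of $P_{B'}$. The function $\sum_{j\in B'}\pi_j\ell_j$ maps $X$ onto an interval $I_{B'}$ of length at most $\sqrt2\,p_{B'}$, and its value at $y$ is $h$. By (4),
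$$-D'(h)\le w_1(h):=\sum_{B'}\frac{\sqrt d}{p_{B'}}\mathbf 1_{I_{B'}}(h),$$
where the sum runs over all sets of at most $d-1$ inequalities containing a scenario. Each term has integral at most $\sqrt{2d}$, so $\int w_1\le CS^{d-1}$.

*Case 2: there is no such $B'$.*

Then $B=B_0$ has $d$ elements and determines $\zeta=\zeta^B$. The affine hull of $P_B$ is the hyperplane $\Pi=\{g:\langle g,\zeta\rangle=-1\}$. The relative boundary of $P_B$ is a union of sets $P_{B'}$, so it misses the closed ball of radius $\sqrt d\,p_B$ about the origin.

The intersection of this ball with $\Pi$ is convex and meets $P_B$. It therefore lies in the relative interior of $P_B$. In particular, $p_B=\operatorname{dist}(0,\Pi)=1/\|\zeta\|$.

Fix an index $i=i(B)$ maximizing $|\zeta_i|$. The point $-\mathbf e_i/\zeta_i$ belongs to $\Pi$ and has norm at most $\sqrt d\,p_B$. Thus
$$-\mathbf e_i/\zeta_i=\sum_{j\in B}\pi_jg_j,\qquad\sum_{j\in B}\pi_j\sigma_j=1,\qquad\text{all }\pi_j>0.$$
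The inequalities of $B$ are all tight along a line $\Gamma_B$ with direction $(\zeta,-1)$. This line is transversal to the slice $\{z_i=y_i\}$, so their restrictions to the slice are linearly independent. Hence $(y,h)$ is a $k$-pit of system (2) restricted to this slice.

For each $d$-element set $B$ containing a scenario, let $H_B$ be the set of heights of those points of $\Gamma_B\cap(X\times\mathbb R)$ that are $k$-pits of their slice in direction $i(B)$. By (4),
$$-D'(h)\le w_2(h):=\sqrt d\sum_B|\zeta^B_{i(B)}|\,\mathbf 1_{H_B}(h).$$
The number $|\zeta^B_{i(B)}|\,|H_B|$ is the length of the projection of these points onto the $i(B)$-th axis. Distinct sets $B$ give distinct pits, and each slice has at most $\binom{k+d-1}{d-1}$ $k$-pits by Lemma 2.1. Integrating over the slices in each of the $d$ directions gives
$$\int w_2\le\sqrt d\cdot d\cdot\sqrt2\binom{k+d-1}{d-1}\le CS^{d-1}.$$
The measure $\nu=\nu_0+(w_1+w_2)\,dh$ satisfies (3). ∎

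### 3.2. The Exceptional Thresholds

**Theorem 3.1.** *Let $n\ge3$ and $1/(n-1)<q\le1$. For every instance with $S$ equally likely scenarios per period and every $K>0$,*
$$\big|\{\tau\text{ feasible}:\kappa_q(\tau)>K\}\big|\le C\,T\,S^{\,n-1-1/q}K^{-1/q},$$
*where $C$ depends only on $n$ and $q$. For $q=1$, the bound is $CTS^{n-2}/K$.*

*Proof.* By (1), it suffices to take $T=1$. Put $p=1/q\in[1,d)$. For each $\tau>\min V$ with $\kappa_q(\tau)>K$, choose $x_\tau\notin\Omega(\tau)$ with
$$V(x_\tau)-\tau<K^{-p}\operatorname{dist}(x_\tau,\Omega(\tau))^p.$$
By the Vitali covering lemma, the intervals $[\tau,V(x_\tau)]$ have a countable disjoint subfamily whose fivefold dilations cover all these thresholds.

Take finitely many intervals of the subfamily in increasing order, with left endpoints $\tau_i$. Put $x_i=x_{\tau_i}$ and $r_i=\operatorname{dist}(x_i,\Omega(\tau_i))$. For $j<i$ we have $x_j\in\Omega(\tau_i)$, so Lemma 2.2 applies. In particular, all but the $S^d$ largest $r_i$ are at most $C/S$. With Proposition 3.1, this gives
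$$\sum_ir_i^p\le C\sum_{l\le S^d}l^{-p/d}+(C/S)^{p-1}\sum_ir_i\le CS^{d-p}.$$
The subfamily therefore has total length at most $CS^{d-p}K^{-p}$. ∎

**Remark 3.1.** For $q<1/(n-1)$, the series $\sum_l l^{-p/d}$ converges, and packing alone gives a bound independent of $S$. Apart from the endpoint, the theorem covers all exponents $q\le1$ for which $S$ matters.

## 4. A Matching Lower Bound

In this section, we show that Theorem 3.1 is attained by random scenarios. We find of order $S^d$ local minimizers with well-separated values, each at distance at least $c/S$ from every point of lower VaR.

### 4.1. Random Scenario Model

**Assumption 1.** Fix $\tau\in\mathbb R$, $A\ge b>0$, $\beta>0$, and a bounded, continuous, strictly positive density $\varphi$ on $\mathbb R$. The loss vectors are
$$-\xi_j^t=a_j^t+(m_t+Z_j^t)\mathbf 1.$$
The market levels $m_t$ are uniform on $[-b,b]$, the shocks $Z_j^t$ have density $\varphi$, and all these variables are independent. The vectors $a_j^t$ are deterministic, with $\|a_j^t\|\le A$, and satisfy the following conditions in each period.

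(a) There are disjoint index sets $J_1,\dots,J_n$, each of size at least $\beta S$, such that
$$\max_i\langle a^t_{j_i},e\rangle\ge\beta\|e\|$$
whenever $j_i\in J_i$ for all $i$ and $\sum_ie_i=0$.

(b) There are a safe portfolio $x_t^-\in X$ and a risky portfolio $x_t^+\in X$ with
$$\frac1S\sum_j\mathbb P\big(Z_j^t+\langle a_j^t,x_t^-\rangle\le\tau-b\big)\ge\alpha+\beta,$$
$$\frac1S\sum_j\mathbb P\big(Z_j^t+\langle a_j^t,x_t^+\rangle\le\tau+b\big)\le\alpha-\beta.$$

**Remark 4.1.** Suppose that the $a_j^t$ are drawn independently from a bounded law whose support contains a neighborhood of $0$. Suppose also that the population VaR of $Z+\langle a,z\rangle$, $z\in X$, takes values below $\tau-b$ and above $\tau+b$. For a small fixed $\beta$, the law of large numbers shows that (a) and (b) hold in a given period with probability tending to one. For (a), let $J_i$ collect the draws near $\delta\mathbf e_i$, with $\delta$ small.

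For example, the uniform law on the ball with center $\mathbf e_1$ and radius $2$ qualifies for suitable $\tau$ and $b$, because the first two assets then have different VaR. Thus data satisfying Assumption 1 exist for all large $S$ and all $T$.

From now on, constants may depend on $n,q,\alpha$ and the fixed quantities in Assumption 1, locally uniformly in $\tau$. They do not depend on $S$, $T$, $K$ or $\rho$, and $S$ is always sufficiently large.

We again fix one period. Put $L_j(z)=Z_j+\langle a_j,z\rangle$, and let $V$ now be the $(k+1)$-th largest of the $L_j$, with sublevel sets $\Omega(\cdot)$. The constraint becomes $V(z)\le h$, where $h=\tau-m$ is uniform on $I=[\tau-b,\tau+b]$ and independent of the shocks.

Let $\mathcal B$ be the family of sets containing exactly one index from each $J_i$ and no other index. It has at least $\beta^nS^n$ members. For $B\in\mathcal B$, let $U^B$ and $V^B$ be the $k$-th and $(k+1)$-th largest of the $L_j$ with $j\notin B$. All these order statistics are $A$-Lipschitz.

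Let $\mathcal E$ be the event that at most $k$ of the $L_j(x^-)$ exceed $\tau-b$ and at least $k+n+1$ of the $L_j(x^+)$ exceed $\tau+b$. Hoeffding's inequality gives $\mathbb P(\mathcal E^c)\le e^{-cS}$. On $\mathcal E$, every $h\in I$ is feasible, and
$$V^B(x^-)\le\tau-b,\qquad V^B(x^+)>\tau+b\qquad(B\in\mathcal B).\tag{5}$$

**Lemma 4.1.** *For each $B\in\mathcal B$, the following statements hold.*

*(i) The equations $L_j(z)=h$, $j\in B$, have a unique solution $(z_B,h_B)\in\operatorname{aff}X\times\mathbb R$. Its density is at least $c$ on $X\times I$. Moreover, $h_B$ is affine in $(Z_j)_{j\in B}$, with every coefficient at least $c$.*

*(ii) For $x\in X$,*
$$V(x)\ge\min\{U^B(x),\ h_B+\beta\|x-z_B\|\}.\tag{6}$$
*If $V^B(z_B)<h_B<U^B(z_B)$, then $V(z_B)=h_B$, and $(z_B,h_B)$ is a $k$-pit of the system $L_j(z)\le h$ with tight set $B$.*

*(iii) On $\mathcal E$, every Borel set $H\subset[\tau-b/2,\tau+b/2]$ satisfies $\operatorname{vol}\{z\in X:V^B(z)\in H\}\ge c|H|$.*

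*(iv) For $z\in X$ and $s>0$, we have $\mathbb P(U^B(z)-V^B(z)\le s)\le CSs$.*

*Proof.* (i) Let $\bar a_j$ be the projection of $a_j$ onto $\{e:\sum e_i=0\}$. By (a), the $d+1$ points $\bar a_j$, $j\in B$, span a simplex containing the ball of radius $\beta$ about $0$. The affine map $(z,h)\mapsto(h-\langle a_j,z\rangle)_{j\in B}$ has Jacobian $d!$ times the volume of this simplex. It is therefore invertible, and the density bound follows because $\varphi$ is bounded below on compact sets.

The coefficient of $Z_j$ in $h_B$ is the $j$-th barycentric coordinate of $0$. Since $-\beta\bar a_j/\|\bar a_j\|$ lies in the simplex, this coordinate is at least $\beta/(A+\beta)$.

(ii) At least $k$ losses outside $B$ are at least $U^B(x)$. By (a), some loss in $B$ is at least $h_B+\beta\|x-z_B\|$. This proves (6). Under the additional condition, exactly $k$ losses at $z_B$ exceed $h_B$, and exactly those in $B$ equal it. The remaining requirements for a pit were verified in (i).

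(iii) Put $s_0=b/(4A)$. For $w\in X$ and $\lambda\in[0,1]$, let
$$z(w,\lambda)=(1-s_0)\big((1-\lambda)x^-+\lambda x^+\big)+s_0w.$$
By (5), the $\sqrt2A$-Lipschitz function $\lambda\mapsto V^B(z(w,\lambda))$ takes every value in $H$. The preimage of $H$ thus has measure at least $|H|/(\sqrt2A)$. Integrate over $w$, and note that $w\mapsto z(w,\lambda)$ maps $X$ into $X$ and multiplies volumes by $s_0^d$. This gives the claim with $c=s_0^d\operatorname{vol}(X)/(\sqrt2A)$.

(iv) Let $Y_j$ be the $k$-th largest loss at $z$ outside $B\cup\{j\}$. The event in question forces $L_j(z)\in[Y_j,Y_j+s]$ for some $j\notin B$. Since $Z_j$ is independent of $Y_j$, each of these events has probability at most $s\|\varphi\|_\infty$. ∎

### 4.2. Nearly Feasible Local Minimizers

**Proposition 4.1.** *There are $\eta,\varepsilon_0,c>0$ with the following property. For $0<\varepsilon\le\varepsilon_0S^{-d}$, with probability at least $c\varepsilon S^d$, the set $\Omega(h)$ is nonempty and some $z\in X$ satisfies*
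$$0<V(z)-h<\varepsilon,\qquad\operatorname{dist}(z,\Omega(h))\ge\frac{\eta}{AS}.$$

*Proof.* Call $B\in\mathcal B$ *good* if
$$z_B\in X,\qquad\tau<h_B<\tau+b/2,\qquad V^B(z_B)<h_B<U^B(z_B)-\eta/S.$$
For good $B$, inequality (6) gives $V\ge h_B$ within distance $\eta/(AS)$ of $z_B$. Hence $z_B$ has the required properties whenever $\mathcal E$ holds and $h\in(h_B-\varepsilon,h_B)$. We show that many of these intervals are disjoint.

Let $W^B$ be the set of heights of all $r$-pits, $k-n\le r\le k$, of the system $L_j(z)\le h$, $j\notin B$. It is independent of $(Z_j)_{j\in B}$ and has at most $CS^d$ elements. It contains $h_{B'}$ for every good $B'$ disjoint from $B$. For small $\varepsilon_0$, the set
$$H^B=\{y\in(\tau,\tau+b/2):\operatorname{dist}(y,W^B)>\varepsilon\}$$
has measure at least $b/4$.

Condition on the shocks outside $B$, apply Lemma 4.1(i), and write $h_B=V^B(z_B)+s$. Parts (iii) and (iv) of that lemma give
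$$
\begin{aligned}
\mathbb P(B\text{ good},\ h_B\in H^B)
&\ge c\int_0^{\eta/S}\mathbb E\operatorname{vol}\big\{z\in X:V^B(z)+s\in H^B,\ U^B(z)-V^B(z)>2\eta/S\big\}\,ds\\
&\ge\frac{c\eta}{S}(c'-C\eta),
\end{aligned}
$$
where $c'>0$ does not depend on $\eta$. Fix $\eta=c'/(2C)$. Summing over $B$, the expected number of good sets with $h_B\in H^B$ is at least $c_1S^d$, with $c_1>0$ independent of $\varepsilon_0$.

We next count the pairs of distinct intersecting sets $B,B'\in\mathcal B$ such that $B$ is good and $|h_B-h_{B'}|\le\varepsilon$. Choose $j\in B'\setminus B$. If $B$ is good, then $B$ is the tight set of a $k$-pit or a $(k-1)$-pit of the system without scenario $j$. This last property does not involve $Z_j$, and by Lemma 2.1 at most $CS^d$ sets $B$ have it.

Given $j$ and $B$, there are at most $nS^{d-1}$ choices of $B'$. Conditionally on all shocks except $Z_j$, Lemma 4.1(i) shows that $|h_B-h_{B'}|\le\varepsilon$ has probability at most $C\varepsilon$. The expected number of pairs is therefore at most
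$$S\cdot CS^d\cdot nS^{d-1}\cdot C\varepsilon\le C\varepsilon_0S^d.$$
Decrease $\varepsilon_0$ so that this is at most $c_1S^d/2$.

Let $N$ count the good sets whose height differs by more than $\varepsilon$ from that of every other good set. We have shown that $\mathbb EN\ge c_1S^d/2$. Since $N\le CS^d$ and $\mathbb P(\mathcal E^c)\to0$, also $\mathbb E[N\mathbf 1_{\mathcal E}]\ge cS^d$. The corresponding $N$ intervals are disjoint subintervals of $I$ of length $\varepsilon$. The result follows because $h$ is uniform on $I$ and independent of the shocks. ∎

**Theorem 4.1.** *Let $n\ge3$ and $1/(n-1)<q\le1$, and suppose that Assumption 1 holds. For all sufficiently large $S$, all $T\ge1$ and all $K>0$,*
$$c\min\Big\{1,\frac{TS^{n-1-1/q}}{K^{1/q}}\Big\}\le\mathbb P\big(\kappa_q(\tau)>K\ \big|\ \tau\text{ feasible}\big)\le C\,\frac{TS^{n-1-1/q}}{K^{1/q}}.$$

*Proof.* Put $y=S^{d-1/q}K^{-1/q}$, and first consider one period. Proposition 4.1 with
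$$\varepsilon=\min\{\varepsilon_0S^{-d},\ (\eta/(ASK))^{1/q}\}$$
gives the lower bound $c\min\{1,y\}$. The period is feasible with probability at least $1/2$. Hence Theorem 3.1, applied conditionally on the shocks, gives the upper bound $Cy$.

Feasibility is a product event, so the periods remain independent after conditioning on it. The theorem follows from (1), the union bound, and the inequality $1-(1-s)^T\ge\frac12\min\{1,Ts\}$ for $s\in[0,1]$. ∎

## 5. The Least Exact Penalty Parameter

In this section, we compare $L_f\kappa$ with $\rho^*$ and then bound $\rho^*$ from below. Constants may now also depend on $\lambda_1,\lambda_2$ and the $\gamma_i$. We write $\operatorname{osc}f=\max f-\min f$.

### 5.1. The Loss in the Error-Bound Argument

The following lemma is a form of Riesz's maximal inequality [11].

**Lemma 5.1.** *For every instance and every $\rho>0$,*
$$|\{\tau\text{ feasible}:\rho^*(\tau)>\rho\}|\le\operatorname{osc}f/\rho.$$

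*Proof.* Let $W(x)=\max_tV_t(x^t)$ and
$$\psi(\tau)=\min_{x\in X^T}\{f(x)+\rho(W(x)-\tau)_+\}.$$
On the feasible thresholds, $\psi$ is Lipschitz and nonincreasing, with values in $[\min f,\max f]$.

If $\rho^*(\tau)>\rho$, then $\psi(\tau)<v(\tau)$, because $(W-\tau)_+\le R$. A minimizer defining $\psi(\tau)$ therefore has $W>\tau$, so $\psi(\tau+s)\le\psi(\tau)-\rho s$ for small $s>0$. Thus $-\psi'\ge\rho$ almost everywhere on the set in question, and integration gives the claim. ∎

**Theorem 5.1.** *Fix $n\ge3$, $\alpha$, $\lambda_1$, $\lambda_2$ and the transaction costs. For all sufficiently large $S$ and $1\le T\le e^{cS}$, there is an instance with $\operatorname{osc}f\le CT$ and a set of feasible thresholds of measure at least $c$ on which*
$$\kappa>TS^{n-2},\qquad L_f\kappa\ge c\,T^{3/2}S^{n-2},\qquad\rho^*\le CT.$$

*Proof.* Take data satisfying Assumption 1, which exist by Remark 4.1. The variables $m_t$ and $Z_j^t$ change $f$ only by an additive constant, so $\operatorname{osc}f\le CT$.

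Since $\varphi$ is bounded, the assumption remains valid, with $\beta/2$, for all $\tau$ in an interval of fixed length. Each such $\tau$ is feasible with probability at least $1/2$ when $T\le e^{cS}$ and $c$ is small. Apply Theorem 4.1 with $q=1$ and $K=TS^{n-2}$, and integrate over $\tau$. Some realization then has $\kappa>TS^{n-2}$ on a set of measure at least $2c$. By Lemma 5.1, for large $C$, we have $\rho^*\le CT$ outside a set of measure at most $c$.

Finally, $X^T$ has diameter $\sqrt{2T}$, so some point is at distance at least $\sqrt{T/2}$ from the minimizer of $f$ over $X^T$. Strong convexity gives $L_f\ge\lambda_2\sqrt{T/2}$. ∎

### 5.2. A Lower Bound for the Penalty Parameter

We return to the one-period notation of Section 4.1. Let $F$ be a deterministic continuous function on $X$ such that $F-\lambda_2\|\cdot\|^2$ is convex and $\operatorname{osc}F\le C$. Suppose that its minimizer is the risky portfolio $x^+$, so that the VaR constraint is binding. Put
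$$v(y)=\min\{F(z):z\in\Omega(y)\}.$$
We show that jumps account for a fixed amount of the decrease of $v$, however large $S$ is.

**Proposition 5.1.** *On $\mathcal E$, let $\Lambda$ be the sum of the jumps $v(y-)-v(y)$ over the finite set $\{h_B:B\in\mathcal B\}\cap(\tau,\tau+b/2)$. Then $\mathbb E[\Lambda\mathbf 1_{\mathcal E}]\ge c$.*

*Proof.* Put $u_0=F(x^+)+\lambda_2b^2/(4A^2)$ and $u_1=\max F$. For $u\in[u_0,u_1]$, let $Q_u=\{z\in X:F(z)\le u\}$. By convexity, $Q_u\supset x^++c(X-x^+)$, so $\operatorname{vol}Q_u\ge c$. The set $\{F=u\}$ has volume zero by strict convexity.

Let $\chi$ be the projection of $\mathbb R$ onto $[\tau,\tau+b/2]$. For fixed $B$ and $u$, define
$$\theta=\min_{Q_u}V^B,\qquad\theta'=\min_{Q_u}U^B,\qquad\Delta=\chi(\theta')-\chi(\theta)\in[0,b/2].$$

*Step 1: $\mathbb E\Delta\ge(c/S)\,\mathbb P(\tau<\theta<\tau+b/2)$.*

The function $G=\chi(\theta)$ of the shocks $(Z_j)_{j\notin B}$ is Lipschitz and nondecreasing in each variable. Adding a constant to all these shocks adds it to $\theta$. Hence, almost everywhere,
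$$\sum_{j\notin B}\partial_jG\ge\mathbf 1\{\tau<\theta<\tau+b/2\}.$$
Fix all shocks except $Z_j$, and let $\Delta_j$ be the total increase of $G$ as $Z_j$ runs through $\mathbb R$. Then $\mathbb E\,\partial_jG\le\|\varphi\|_\infty\mathbb E\Delta_j$.

The map $\chi$ commutes with minima and order statistics. If $Z_j\le\tau-A$, then $\chi(L_j)\equiv\tau$ on $X$, so deleting scenario $j$ changes neither $\chi(\theta)$ nor $\chi(\theta')$. If $Z_j$ is very large, then $G$ equals the value of $\chi(\theta')$ with scenario $j$ deleted. Therefore $\Delta=\Delta_j$ on $\{Z_j\le\tau-A\}$.

This event is independent of $\Delta_j$ and has probability at least $c$, so $\mathbb E\Delta_j\le C\,\mathbb E\Delta$. Summing over $j$ proves Step 1.

*Step 2: $\int_{u_0}^{u_1}\mathbb P(\tau<\theta<\tau+b/2)\,du\ge c$.*

Work on $\mathcal E$, and let $v^B(y)=\min\{F(z):z\in X,\ V^B(z)\le y\}$. By (5), a point with $V^B(z)\le\tau+b/2$ is at distance at least $b/(2A)$ from $x^+$. Strong convexity then gives $F(z)\ge u_0$. Thus
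$$u_0\le v^B(\tau+b/4)\le v^B(\tau)\le u_1.$$
Move a minimizer defining $v^B(\tau)$ a fraction $b/(8A)$ of the way to $x^+$. This raises $V^B$ by at most $b/4$ and lowers $F$ by at least $(u_0-F(x^+))b/(8A)$. Hence the interval $[v^B(\tau+b/4),v^B(\tau))$ has length at least $c$. For $u$ in this interval, $\tau<\theta\le\tau+b/4$, which proves Step 2.

*Step 3: creating a jump.*

Let $\mathcal A_B(u)$ be the event
$$z_B\in X,\qquad F(z_B)<u,\qquad\max\{V^B(z_B),\tau\}<h_B<\chi(\theta').$$
Suppose that $\Delta>0$, and shrink $Q_u$ by the factor $\Delta/(4A)$ about a minimizer of $V^B$ on $Q_u$. The resulting set has volume at least $c\Delta^d$, and on it
$$\max\{V^B,\tau\}\le\chi(\theta)+\Delta/2.$$
Lemma 4.1(i) therefore gives $\mathbb P(\mathcal A_B(u))\ge c\,\mathbb E\Delta^n$. By Steps 1 and 2 and Jensen's inequality,
$$\int_{u_0}^{u_1}\mathbb P(\mathcal A_B(u))\,du\ge cS^{-n}.\tag{7}$$

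On $\mathcal A_B(u)$ we have $\theta'>h_B$. By Lemma 4.1(ii), $z_B$ is the unique minimizer of $V$ on $Q_u$, its value is $h_B$, and its tight set is $B$. For fixed $u$, the events $\mathcal A_B(u)$ are therefore disjoint. If $\mathcal E$ also holds, then
$$v(h_B)<u\le v(h_B-).$$
Consequently, on $\mathcal E$, the set of $u$ for which some $\mathcal A_B(u)$ occurs has measure at most $\Lambda$. Summing (7) over $\mathcal B$ gives
$$\mathbb E[\Lambda\mathbf 1_{\mathcal E}]\ge c-(u_1-u_0)\mathbb P(\mathcal E^c),$$
which proves the proposition for large $S$. ∎

If $T=1$ or all $\gamma_i$ vanish, then $f(x)=\sum_tF_t(x^t)$ up to a random additive constant. Each $F_t$ is deterministic and has the convexity and oscillation properties required above.

**Theorem 5.2.** *Suppose that Assumption 1 holds, that $T=1$ or all $\gamma_i$ vanish, and that $x_t^+$ minimizes $F_t$ over $X$ for every $t$. For all sufficiently large $S$ and all $\rho>0$,*
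$$c\min\{1,T/\rho\}\le\mathbb P\big(\rho^*(\tau)>\rho\ \big|\ \tau\text{ feasible}\big)\le CT/\rho.$$
*In particular, the least exact penalty parameter has infinite conditional mean.*

*Proof.* Consider one period, and work on $\mathcal E$. Let $\Lambda(y,y']$ be the sum of those jumps from Proposition 5.1 that lie in $(y,y']$. For $y\in\mathbb R$, put
$$w(y)=\max_{y'\ge y}\{\Lambda(y,y']-\rho(y'-y)\}.$$
If $y\in I$ and $w(y)>0$, then $v(y)-v(y')>\rho(y'-y)$ for some $y'>y$. An optimal portfolio at level $y'$ then shows that the least exact parameter at level $y$ exceeds $\rho$.

As $y$ decreases, $w$ rises by the size of each jump that is passed. Between jumps, it falls at rate $\rho$ while it is positive. It vanishes for large $|y|$, so $|\{w>0\}|=\Lambda/\rho$.

All the jumps lie in $(\tau,\tau+b/2)$. Hence $\{w>0\}$ either is contained in $I$ or contains $[\tau-b,\tau]$. Since $\Lambda\le\operatorname{osc}F\le C$,
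$$|I\cap\{w>0\}|\ge\min\{b,\Lambda/\rho\}\ge c\Lambda\min\{1,1/\rho\}.$$
Proposition 5.1 now gives the one-period lower bound $c\min\{1,1/\rho\}$. Lemma 5.1 gives the upper bound $C/\rho$.

For a separable objective, $\rho^*$ is the maximum of the one-period parameters. One inequality follows by summing their defining inequalities, and the other by taking all blocks but one optimal. Independence completes the proof as in Theorem 4.1. ∎

## 6. Conclusion

For a fixed number $n\ge3$ of assets and equally likely scenarios, the error-bound constant of [10] is $O(TS^{n-2})$ outside a small set of thresholds, and random one-factor instances attain this order. A sharper estimate of that constant therefore cannot make the condition $\rho>L_f\kappa$ independent of the sample size. In the binding, separable case of the random model, the least exact parameter is on the much smaller scale $T$. Its tail remains of order $T/\rho$ however many scenarios are used.

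Our constants depend on $n$, so we make no numerical claim about the experiments in [10]. The random model uses a market level in each period to smooth the threshold. We have not treated a prescribed threshold without such smoothing, or unequal scenario probabilities. Whether the lower bound of Theorem 5.2 persists when transaction costs couple the periods also remains open.
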